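\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumerate,algorithm}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\xh}{\widehat{\bm{x}}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\la}{\bm{\lambda}}
\newcommand{\lb}{\bar{\bm{\lambda}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Convergence Proof for Dual Decomposition with Asynchrony and Inexactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual decomposition lets many agents solve a coupled convex program by exchanging multipliers and local solutions. Su, Wang, Cao, Jia, and Liu bounded its constraint violation, primal and dual suboptimality, and solution error when the local solutions are both outdated and inexact. We give a short proof of their theorem. The square root of the suboptimality of a local solution is Lipschitz in the multiplier, so on this scale the errors due to delay and to inexactness add. This leads to one primal-dual inequality, from which all four estimates follow. The proof uses no derivatives and covers the whole original range of step sizes. It also removes the $\mathcal{O}(1/\sqrt{k})$ terms from the upper bounds on the objective and solution errors without enlarging the other terms. One constant in the original statement lacks a factor. We restore it and show by an example that a correction is necessary.
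\end{abstract}

\begin{IEEEkeywords}
Dual decomposition, distributed optimization, bounded delay, inexact subproblem, primal-dual gap
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
Dual decomposition is a standard way to share limited resources in a multi-agent system (MAS). A coordinator announces prices, each agent responds with the decision that is cheapest for it, and the prices are adjusted according to the excess demand. In an implementation, the responses arrive late and have finite accuracy. Su \emph{et al.} \cite[Thm.~9]{su} estimated the joint effect of these two imperfections on the dual decomposition based distributed optimization (DD-DO) algorithm. This paper gives a simpler proof of that theorem. All statement numbers and constants quoted from \cite{su} refer to its arXiv version of March 2021.

\subsection{Related Works}
\subsubsection{Asynchrony}
Low and Lapsley \cite{low} prove convergence under bounded delays. As in \cite{bt}, they control the sum of the squared steps by the total improvement of the objective, an idea that we also use. With exact subproblems, the dual iteration is a proximal incremental aggregated gradient method. For that method, $\mathcal{O}(1/k)$ rates with step sizes inversely proportional to the delay are derived in \cite{fj,wu} from general results on delayed recursions. In our setting those rates concern the dual objective and require exact gradients.

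\subsubsection{Inexactness}
Devolder, Glineur, and Nesterov \cite{dgn} show that an approximate subproblem solution supplies an inexact oracle for the dual function. Necoara and Nedelcu \cite{nn} use this oracle to analyze the synchronous algorithm. Our passage from a bound on the multipliers to bounds on the averaged decisions follows \cite{no,nn}.

\subsubsection{Asynchrony and inexactness together}
The only earlier proof that we know for the combined model is that of \cite{su}. It has two branches. The first passes through the Lipschitz continuity of the local minimizers, the smoothness of the dual function, a gradient error estimate, and a Taylor expansion to bound the squared steps. The second uses the inexact oracle to bound the multipliers and the dual value, and is reworked for the primal value. A KKT argument then bounds the solution error. Five lemmas, a corollary, and two auxiliary theorems precede the main proof.

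\subsection{Contributions}
We measure a local solution by its \emph{residual}, the square root of its suboptimality in the subproblem. This choice has three consequences.
\begin{enumerate}
\item \textbf{One lemma for both errors.} The residual is Lipschitz in the multiplier, as one completion of the square shows. This fact replaces the sensitivity, smoothness, gradient error, and oracle estimates.

\item \textbf{One inequality for all conclusions.} The two branches become a single one-step inequality with a free multiplier $\la$. Its sum bounds the primal-dual gap, and the theorem follows by taking $\la=\bm{0}$ and $\la=\la^*$.

\item \textbf{Full strength.} We recover the explicit bounds of \cite{su} for all of its step sizes, without differentiability of the costs and with three $\mathcal{O}(1/\sqrt{k})$ terms deleted. The one exception is the constant $M_{1/2}$, whose printed value makes the theorem false. Ours is no larger than the value that the derivation in \cite{su} produces.
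\end{enumerate}

The lemma is a form of the classical fact, associated with Glaeser \cite{glaeser}, that a nonnegative function with Lipschitz gradient has a Lipschitz square root. Squaring it and using $(u+v)^2\le2u^2+2v^2$ gives the oracle inequality of \cite{dgn}; the simplification comes from leaving it unsquared. We also use three standard devices: the three-point inequality \cite{ct}, its evaluation at both the current iterate and a comparison point \cite{fista}, and gap bounds for averaged iterates \cite{cp}. Everything needed from these sources is proved below.

\subsection{Organization}
Section II introduces the problem and proves the lemma. Section III describes the algorithm. Section IV proves the theorem and compares it with \cite{su}. Section V shows why $M_{1/2}$ has to be corrected, and Section VI concludes.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $[\cdot]^+$ for the projection onto $\mathbb{R}^m_+$. Inequalities between vectors are componentwise.

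\section{DD-DO Algorithm in MASs}

\subsection{Primal Problem}
A finite set $\cN$ of agents seeks to solve
\begin{align}\label{primal}
\min_{\x\in\cX}~F(\x)=\sum_{i\in\cN}f_i(\x_i)
\quad\text{s.t.}\quad A\x\le\bm{b},
\end{align}
where $\cX=\prod_i\cX_i$, $A\x=\sum_iA_i\x_i\in\mathbb{R}^m$, and $A\ne0$.

\textit{Assumption A1:}
\begin{enumerate}
\item Each $\cX_i\subset\mathbb{R}^{n_i}$ is nonempty, compact, and convex.
\item Each $f_i$ is continuous and $c_i$-strongly convex on $\cX_i$, with $c_i>0$.
\item Problem \eqref{primal} is feasible, has no duality gap, and admits an optimal multiplier $\la^*\ge0$.
\end{enumerate}

The last item follows from the Slater condition assumed in \cite{su}; see \cite[Sec.~5.2.3]{bv}. Let $\x^*$ be the solution of \eqref{primal} and $F^*=F(\x^*)$. Put
\[
c_F=\min_ic_i,\quad L_i=\frac{\|A_i\|_F^2}{c_i},\quad
L_D=\frac{\|A\|_F^2}{c_F}\ge\sum_iL_i .
\]

\subsection{Dual Decomposition}
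The local and global Lagrangians are
\begin{align*}
\cL_i(\x_i;\la)&=f_i(\x_i)+\langle\la,A_i\x_i\rangle,\\
\cL(\x;\la)&=F(\x)+\langle\la,A\x-\bm{b}\rangle.
\end{align*}
Their minima over $\cX_i$ and $\cX$ are denoted by $D_i(\la)$ and $D(\la)$. The function $D$ is concave, and its maximum over $\mathbb{R}^m_+$ is $D^*=D(\la^*)=F^*$. Since $\cL(\x^*;\la^*)\le F^*$, the point $\x^*$ minimizes $\cL(\cdot;\la^*)$.

For $\x\in\cX$, define the residuals
\begin{align*}
r_i(\x_i;\la)&=\sqrt{\cL_i(\x_i;\la)-D_i(\la)},\\
r(\x;\la)&=\sqrt{\cL(\x;\la)-D(\la)}=\Big(\sum_ir_i(\x_i;\la)^2\Big)^{1/2}.
\end{align*}

\subsection{Basic Properties}
If $\bm{z}$ minimizes a $c$-strongly convex function $\phi$ over a convex set, then every $\y$ in that set satisfies
\begin{align}\label{growth}
\phi(\y)-\phi(\bm{z})\ge\frac c2\|\y-\bm{z}\|^2 .
\end{align}
To see this, compare $\phi(\bm{z})$ with $\phi(\bm{z}+t(\y-\bm{z}))$ and let $t\downarrow0$. This is the only consequence of strong convexity that we need.

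\begin{lemma}\label{lem}
Suppose Assumption A1 holds. Let $\x\in\cX$, and let $\la,\bm{\mu}_i\in\mathbb{R}^m_+$ satisfy $\|\la-\bm{\mu}_i\|\le d$ for all $i\in\cN$. Then
\[
r(\x;\la)\le\Big(\sum_ir_i(\x_i;\bm{\mu}_i)^2\Big)^{1/2}+d\sqrt{L_D/2}.
\]
\end{lemma}

\begin{proof}
Fix $i$, let $\y$ minimize $\cL_i(\cdot;\la)$ over $\cX_i$, and put
\[
u=r_i(\x_i;\bm{\mu}_i),\quad v=r_i(\y;\bm{\mu}_i),\quad w=d\sqrt{L_i/2}.
\]
By \eqref{growth}, the points $\x_i$ and $\y$ lie within $u\sqrt{2/c_i}$ and $v\sqrt{2/c_i}$ of the minimizer of $\cL_i(\cdot;\bm{\mu}_i)$. Hence $\|A_i(\x_i-\y)\|\le\sqrt{2L_i}\,(u+v)$, and
\begin{align*}
r_i(\x_i;\la)^2&=u^2-v^2+\langle\la-\bm{\mu}_i,A_i(\x_i-\y)\rangle\\
&\le u^2-v^2+2w(u+v)\\
&=(u+w)^2-(v-w)^2 .
\end{align*}
Thus $r_i(\x_i;\la)\le u+w$. The triangle inequality in $\mathbb{R}^{|\cN|}$ and $\sum_iL_i\le L_D$ finish the proof.
\end{proof}

\section{Asynchronous and Inexact DD-DO Algorithm}

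\subsection{Asynchrony}
The coordinator acts at the time slots in $\cK_D\subset\{0,1,\dots\}$. At $k\in\cK_D$ it holds a decision $\xh_i^k$ that agent $i$ computed from an earlier multiplier $\la^{k-\delta_i^k}$. Here $\delta_i^k$ is the round-trip delay, and $\la^k=\la^0$ for $k<0$.

\textit{Assumption A2:} There is an integer $k_0\ge0$ such that $0\le\delta_i^k\le2k_0$ for all $i\in\cN$ and $k\in\cK_D$, and $\cK_D$ meets $[k-k_0,k]$ for every integer $k\ge0$.

This is the model analyzed in \cite{su}; see (16a) and the proof of Theorem~9a) there. With $\cK_D^k=\cK_D\cap[0,k]$, it implies
\begin{align}\label{count}
T:=|\cK_D^k|\ge\frac{k+1}{k_0+1}.
\end{align}

\subsection{Inexactness}
Each agent solves its subproblem to a prescribed accuracy in value.

\textit{Assumption A3:} There are constants $\varepsilon_i\ge0$ such that, for all $i\in\cN$ and $k\in\cK_D$, we have $\xh_i^k\in\cX_i$ and
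\[
\cL_i\big(\xh_i^k;\la^{k-\delta_i^k}\big)-D_i\big(\la^{k-\delta_i^k}\big)\le\varepsilon_i .
\]
We write $\varepsilon_D=\sum_i\varepsilon_i$.

\subsection{The Algorithm}
Algorithm~\ref{alg} is \cite[Alg.~2]{su} as seen by the coordinator. We omit the stopping test, which only truncates the sequence. The outputs are the averages
\[
\xb^k=\frac1T\sum_{\kappa\in\cK_D^k}\xh^\kappa,\qquad
\lb^{k+1}=\frac1T\sum_{\kappa\in\cK_D^k}\la^{\kappa+1}.
\]

\begin{algorithm}[t]
\caption{Asynchronous and Inexact DD-DO}\label{alg}
\textbf{Input:} $\alpha>0$ and $\la^0\ge0$. Repeat for $k=0,1,\dots$

\textbf{S1 (Local solutions):} If $k\in\cK_D$, stack the stored decisions $\xh_i^k$ into $\xh^k$.

\textbf{S2 (Dual step):} Set
\[
\la^{k+1}=\begin{cases}
\big[\la^k+\alpha(A\xh^k-\bm{b})\big]^+,&k\in\cK_D,\\
\la^k,&k\notin\cK_D.
\end{cases}
\]
\end{algorithm}

\section{Main Result}
As in \cite{su}, the step size is required to satisfy
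\begin{align}\label{step}
0<\alpha<\min\left\{\frac1{(2k_0+1/2)L_D},\frac1{2L_D}\right\}.
\end{align}
Let $\gamma_\alpha=1/\alpha-(2k_0+1/2)L_D$ and $\Delta=D^*-D(\la^0)$, and put
\[
C=\frac{8k_0\Delta}{\gamma_\alpha},\qquad
N_0=2\varepsilon_D+\frac{2k_0(k_0+1)L_D\varepsilon_D}{\alpha\gamma_\alpha^2}.
\]

\subsection{Bound of the Primal-Dual Gap}

\begin{theorem}\label{thm:gap}
Suppose Assumptions A1--A3 and \eqref{step} hold. For all $k\ge0$ and $\la\ge0$,
\begin{multline}\label{gap}
2\alpha T\big(\cL(\xb^k;\la)-D(\lb^{k+1})\big)+\|\la^{k+1}-\la\|^2\\
\le\|\la^0-\la\|^2+C+2\alpha TN_0 .
\end{multline}
\end{theorem}

\begin{proof}
Put $h=1/(\alpha L_D)$ and $g=\gamma_\alpha/L_D=h-2k_0-1/2$. Condition \eqref{step} says that $h>2$ and $g>0$. For $\kappa\in\cK_D$, let
\[
p_\kappa=r(\xh^\kappa;\la^\kappa),\qquad
s_\kappa=\sqrt{L_D/2}\,\|\la^{\kappa+1}-\la^\kappa\|,
\]
and let $s_\kappa=0$ for all other integers $\kappa$. Write $P$ and $S$ for the Euclidean norms of $(p_\kappa)$ and $(s_\kappa)$ over $\kappa\in\cK_D^k$, and let $e=\sqrt{T\varepsilon_D}$.

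Lemma~\ref{lem} with $\bm{\mu}_i=\la^{\kappa-\delta_i^\kappa}$ gives
\begin{align}\label{stale}
p_\kappa\le\sqrt{\varepsilon_D}+\sum_{j=1}^{2k_0}s_{\kappa-j},
\quad\text{so}\quad P\le e+2k_0S,
\end{align}
because each shifted sequence $(s_{\kappa-j})_{\kappa\in\cK_D^k}$ has norm at most $S$. With $\bm{\mu}_i=\la^\kappa$, the lemma gives
\[
\cL(\xh^\kappa;\la^{\kappa+1})\le D(\la^{\kappa+1})+(p_\kappa+s_\kappa)^2 .
\]
The point $\la^{\kappa+1}$ minimizes $\|\la-\la^\kappa\|^2/(2\alpha)-\cL(\xh^\kappa;\la)$ over $\la\ge0$, and $\|\la^{\kappa+1}-\la^\kappa\|^2/(2\alpha)=hs_\kappa^2$. Applying \eqref{growth} to this function therefore yields, for all $\la\ge0$,
\begin{multline}\label{one}
\cL(\xh^\kappa;\la)-D(\la^{\kappa+1})\le(p_\kappa+s_\kappa)^2-hs_\kappa^2\\
+\frac{\|\la^\kappa-\la\|^2-\|\la^{\kappa+1}-\la\|^2}{2\alpha}.
\end{multline}
We sum \eqref{one} over $\kappa\in\cK_D^k$ in two ways. The sums telescope because the multiplier does not move outside $\cK_D$.

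First take $\la=\la^\kappa$. Since $\cL(\xh^\kappa;\la^\kappa)=D(\la^\kappa)+p_\kappa^2$, the term $p_\kappa^2$ cancels and leaves
\[
(2h-1)s_\kappa^2-2p_\kappa s_\kappa\le D(\la^{\kappa+1})-D(\la^\kappa).
\]
Summing, and using the Cauchy--Schwarz inequality and \eqref{stale}, we get
\[
\Delta\ge(2h-1)S^2-2PS\ge2gS^2-2eS\ge gS^2-e^2/g .
\]
Thus $B:=\sqrt{\Delta/g+e^2/g^2}$ satisfies $S\le B$. Clearly also $e\le gB$.

Next keep $\la$ fixed. The terms $(p_\kappa+s_\kappa)^2-hs_\kappa^2$ sum to at most
\begin{align*}
(P+S)^2-2S^2&\le\big(e+(2k_0+1)S\big)^2-2S^2\\
&=2e^2-(e-S)^2+4k_0S\big(e+(k_0+1)S\big)\\
&\le2e^2+4k_0(g+k_0+1)B^2\\
&\le2e^2+4k_0hB^2\\
&=T\Big(2\varepsilon_D+\frac{4k_0L_D\varepsilon_D}{\alpha\gamma_\alpha^2}\Big)+\frac C{2\alpha}.
\end{align*}
The last inequality is trivial for $k_0=0$, and $g+k_0+1\le h$ for $k_0\ge1$. The coefficient of $T$ is at most $N_0$, since $4k_0\le2k_0(k_0+1)$ for every integer $k_0$. Summing \eqref{one}, and applying Jensen's inequality to the convex functions $\cL(\cdot;\la)$ and $-D$, now gives \eqref{gap}.
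\end{proof}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:main}
Suppose Assumptions A1--A3 and \eqref{step} hold. For every $k\ge0$, Algorithm~\ref{alg} satisfies the following bounds.
\begin{enumerate}[a)]
\item Constraint violation:
\[
\big\|[A\xb^k-\bm{b}]^+\big\|\le V_k:=\frac{M_{1/2}}{\sqrt{k+1}}+\frac{M_1}{k+1}.
\]
\item Primal value:
\[
-\|\la^*\|V_k\le F(\xb^k)-F^*\le N_0+\frac{N_1}{k+1}.
\]
\item Dual value:
\[
0\le D^*-D(\lb^{k+1})\le N_0+\frac{N_1'}{k+1}.
\]
\item Primal solution:
\[
\|\xb^k-\x^*\|^2\le\frac2{c_F}\Big(N_0+\frac{N_1'}{k+1}\Big).
\]
\end{enumerate}
The constants are
\begin{align*}
M_{1/2}&=\sqrt{2(k_0+1)N_0/\alpha},\\
M_1&=\frac{k_0+1}{\alpha}\big(2\|\la^*\|+\|\la^0\|+\sqrt C\big),\\
N_1&=\frac{k_0+1}{2\alpha}\big(\|\la^0\|^2+C\big),\\
N_1'&=\frac{k_0+1}{2\alpha}\big(\|\la^0-\la^*\|^2+C\big).
\end{align*}
\end{theorem}

\begin{proof}
We use \eqref{count} to bound $1/T$ throughout. Take $\la=\la^*$ in \eqref{gap}. The gap is then the sum of the two nonnegative terms $D^*-D(\lb^{k+1})$ and $\cL(\xb^k;\la^*)-D^*$. By \eqref{growth}, the second is at least $\frac{c_F}2\|\xb^k-\x^*\|^2$. This proves c) and d).

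Discarding the gap instead bounds $\|\la^{k+1}-\la^*\|$, and so
\[
\|\la^{k+1}\|\le2\|\la^*\|+\|\la^0\|+\sqrt C+\sqrt{2\alpha TN_0}.
\]
Summing $\alpha(A\xh^\kappa-\bm{b})\le\la^{\kappa+1}-\la^\kappa$ over $\cK_D^k$ gives $\alpha T(A\xb^k-\bm{b})\le\la^{k+1}$. Hence
\begin{align}\label{feas}
\big\|[A\xb^k-\bm{b}]^+\big\|\le\|\la^{k+1}\|/(\alpha T),
\end{align}
which proves a). The lower bound in b) follows from
\[
F^*\le\cL(\xb^k;\la^*)\le F(\xb^k)+\|\la^*\|\,\big\|[A\xb^k-\bm{b}]^+\big\|.
\]
The upper bound is \eqref{gap} at $\la=\bm{0}$, because $\cL(\xb^k;\bm{0})=F(\xb^k)$ and $D(\lb^{k+1})\le F^*$.
\end{proof}

\begin{remark}
\textit{(Comparison of the Statements)} The range \eqref{step} and the constants $M_1,N_0,N_1,N_1'$ are exactly those of \cite[Thm.~9]{su}. The upper bounds b)--d) there each contain an additional nonnegative multiple of $1/\sqrt{k+1}$. In d), the constant $N_1+\|\la^*\|M_1$ stands in place of $N_1'$. It is at least $N_1'$, since $\|\la^0-\la^*\|^2\le\|\la^0\|^2+\|\la^*\|^2$. These three upper bounds therefore follow from Theorem~\ref{thm:main} exactly as printed.

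In a) and in the lower bound of b), the constant printed in \cite{su} is
\[
\widetilde M_{1/2}=2\sqrt{\alpha\varepsilon_D}+2\sqrt{k_0L_D\varepsilon_D}/\gamma_\alpha .
\]
The derivation there multiplies it by $(k_0+1)/\alpha$, a factor that is retained in $M_1$ but omitted here. Our constant is at most the restored one, because
\[
M_{1/2}=\frac{k_0+1}{\alpha}\sqrt{\frac{4\alpha\varepsilon_D}{k_0+1}+\frac{4k_0L_D\varepsilon_D}{\gamma_\alpha^2}}
\le\frac{k_0+1}{\alpha}\widetilde M_{1/2}.
\]
When $\varepsilon_D=0$, both $N_0$ and $M_{1/2}$ vanish, and we obtain the $\mathcal{O}(1/k)$ bounds that \cite{su} states for the exact asynchronous algorithm.
\end{remark}

\begin{remark}
\textit{(Comparison of the Proofs)} The argument also avoids two steps of \cite{su} that need repair. The proof of Theorem~6 there uses the Hessian of $D$, which may fail to exist where a local constraint becomes active. The proofs of Lemma~5 and Theorems~8 and~9 use $\|\bm{u}+\bm{v}\|^2\le\|\bm{u}\|^2+\|\bm{v}\|^2$ for increments of the multiplier, which fails when $\langle\bm{u},\bm{v}\rangle>0$. In \eqref{stale}, the triangle inequality is applied before squaring.
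\end{remark}

\section{Illustrative Example}
This section is not needed for the proof. It shows that $M_{1/2}$ cannot be replaced by $\widetilde M_{1/2}$.

Consider one agent with $f(x)=(x-1)^2/2$, $\cX=[-2,2]$, $A=1$, and $b=0$. Then $L_D=1$, $x^*=0$, $F^*=1/2$, and $\lambda^*=1$. Take
\[
k_0=0,\quad\alpha=1/100,\quad\lambda^0=0,\quad\varepsilon_D=50 .
\]
Since $\cL(1;\lambda)=\lambda$ and $D(\lambda)\ge\lambda-\lambda^2/2$, the answer $x=1$ is admissible whenever $\lambda\le10$. Let the agent return it in that range, and the exact minimizer otherwise. All hypotheses of \cite[Thm.~9]{su} hold.

For $\kappa\le999$ we have $\lambda^\kappa=\kappa/100$ and $\widehat x^\kappa=1$. At $k=999$, the constraint violation is therefore $1$, and $F(\bar x^k)-F^*=-1/2$. However,
\[
\frac{\widetilde M_{1/2}}{\sqrt{k+1}}+\frac{M_1}{k+1}
=\frac{\sqrt2}{\sqrt{1000}}+\frac{200}{1000}<\frac14 .
\]
Thus both a) and the lower bound in b) fail with the printed constant.

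\begin{remark}
\textit{(The Failure Is Transient)} Suppose that $A\y\le\bm{b}-\rho\bm{1}$ for some $\y\in\cX$ and $\rho>0$. An argument from \cite{no} then bounds the multipliers. By compactness, the vectors $A\xh^k-\bm{b}$ are bounded. Hence so are the steps $s_k$ and, by \eqref{stale}, the residuals $p_k$. For $k\in\cK_D$,
\begin{align*}
\langle\la^k,A\xh^k-\bm{b}\rangle&=D(\la^k)+p_k^2-F(\xh^k)\\
&\le F(\y)-\rho\|\la^k\|+p_k^2-D(\bm{0}).
\end{align*}
It follows that $\|\la^{k+1}\|^2\le\|\la^k\|^2-2\alpha\rho\|\la^k\|+C'$, with $C'$ independent of $k$. The norm cannot increase while it exceeds $C'/(2\alpha\rho)$, and the steps are bounded, so $\{\la^k\}$ is bounded. By \eqref{feas}, the violation is $\mathcal{O}(1/k)$, with a constant that also depends on $\cX$, $\y$, and $\rho$. In particular, the two printed bounds do hold for all sufficiently large $k$.
\end{remark}

\section{Conclusion}
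We have given a short proof of the convergence theorem of \cite{su} for asynchronous and inexact dual decomposition, with one constant corrected and three bounds sharpened. Once subproblem errors are measured by their square roots, a delay costs at most a fixed multiple of the distance that the multiplier has traveled. A single primal-dual inequality then controls feasibility, both objective values, and the distance to the solution.

\end{document}
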